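\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\D}{\mathsf D}

\title{A Sharp Distributional Analysis of Memorization\\ in Stochastic Interpolation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper identifies the distribution produced by Euler sampling of a stochastic
interpolation model fitted to $n$ training points. Under margin and stability
assumptions, Li, Lin, and Yu wrote the output as a training point plus Gaussian noise
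plus a remainder of size $O(\sqrt{hd})$, where $h$ is the step size and $d$ the
dimension. For their classical schedule, we remove both the assumptions and the
remainder. With high probability, the output equals a uniformly chosen training point
plus independent Gaussian noise of explicit variance, even when the sampler is
deterministic. For $\Delta$-separated data in the unit ball, the failure probability
is $O(h\log^2n/\Delta^2)$ in every dimension. We prove a matching lower bound whenever
this rate exceeds a fixed negative power of $n$. It comes from a bias in which
training points are copied. For learned stochastic samplers, we obtain the same
description without a concentrability assumption.
\end{abstract}

\section{Introduction}

A diffusion-type model that minimizes its empirical objective reproduces its training
data. In continuous time this is well understood. Deterministic trajectories converge
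to training points \citep{liu2025}, and an early-stopped stochastic sampler behaves as
a Gaussian kernel density estimator \citep{li2024good}. An implemented sampler takes
finitely many steps, and its discretization affects both which point is copied and how
the copy is perturbed.

\citet{lly2026} studied this question for stochastic interpolants
\citep{albergo2023} with the uniform Euler scheme run to time zero. They decompose the
output into a training point, the propagated sampling noise, and bounded error terms.
For their classical schedule the discretization term is $O(\sqrt{hd})$. The analysis
assumes a softmax margin along the trajectory. It also assumes that the nearest
training point never changes in the stochastic case, and a bounded density ratio in
the presence of estimation error. It does not determine the law of the selected point
or of the remainder.

Recent work gives total variation bounds for other samplers. For exact scores,
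\citet{liang2025} prove the rate $k\log^3K/K$ for $K$ steps of DDIM or DDPM on a
specially designed grid, where $k$ is an intrinsic dimension. \citet{licaiwei2025}
obtain dimension-free rates for DDPM on Gaussian mixtures. \citet{abz2026},
\citet{ab2026}, and \citet{wainwright2026} control stochastic samplers in relative
entropy through the denoising error curve. These results compare the sampler with the
true marginal at a positive noise level. That comparison fails for the last steps of
the scheme considered here. Even for one training point, the next-to-last Euler iterate
has at least $9/8$ times the correct variance, so in high dimension it is almost
singular with respect to the true marginal. Such a mismatch is known empirically as
exposure bias \citep{ning2023}.

In this paper, we treat the mismatch as a change of temperature. Relative to the
variance that the iterates actually have, the oracle softmax is a posterior raised to
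a power $p\ge1$. We therefore compare the sampler with the $\ell^p$ norm of the
Gaussian components instead of their sum. This gives a bound without dimension
dependence or extra logarithms. The same temperature change drives the lower bound.

Our contributions are the following.
\begin{itemize}
\item For every training set, we bound the total variation distance between the Euler
output and an explicit Gaussian kernel density estimator (Theorem~\ref{thm:main}). The
bound covers deterministic and stochastic generation and assumes nothing about
trajectories.
\item We show that the resulting rate $h\log^2n/\Delta^2$ is optimal up to a constant,
because the sampler can favor one half of the training set by this amount
(Theorem~\ref{thm:lower}).
\item We extend the description to learned stochastic samplers without
concentrability (Theorem~\ref{thm:learned}). We also show that an exponentially small
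value of the usual training error does not by itself imply memorization
(Proposition~\ref{prop:shell}).
\end{itemize}

\section{Preliminary: Stochastic Interpolation}

Let $X_1,\dots,X_n\in\R^d$ be the training points and $\rho_0$ their empirical law.
We use the schedule for which \citet{lly2026} state their explicit rates:
\[
Z_t=(1-t)Z_0+tZ_1+\sqrt{t(1-t)}\,\eta ,
\]
where $Z_0\sim\rho_0$ and $Z_1,\eta\sim\N(0,I_d)$ are independent. The law of $Z_t$ is
$\rho_t=\frac1n\sum_i\N((1-t)X_i,tI_d)$. The oracle velocity and score are
\[
b^*(z,t)=\frac{z-(1+t)\bar X(z,t)}{2t},\qquad s^*(z,t)=\frac{(1-t)\bar X(z,t)-z}{t}.
\]
Here $\bar X=\sum_i\omega_iX_i$, with softmax weights
$\omega_i(z,t)\propto\exp(-\|z-(1-t)X_i\|^2/(2t))$.

\subsection{Setting and Notation}

Let $h=1/K$, $t_k=kh$, and $\alpha_k=1-t_k$. Fix a noise schedule
$\zeta:[0,1]\to[0,1/2]$, and put $\zeta_k=\zeta(t_k)$ and $\sigma_k^2=2h\zeta_k$. The
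Euler sampler starts from $Z_K^h\sim\N(0,I_d)$ and iterates
\begin{equation}\label{eq:euler}
Z_{k-1}^h=Z_k^h-h(b^*-\zeta s^*)(Z_k^h,t_k)+\sigma_k\xi_k
=r_kZ_k^h+q_k\bar X(Z_k^h,t_k)+\sigma_k\xi_k
\end{equation}
for $k=K,\dots,1$. The $\xi_k$ are independent standard Gaussian vectors, and
\[
c_k=\tfrac12+\zeta_k,\qquad r_k=1-\frac{c_k}{k},\qquad
q_k=\alpha_{k-1}-r_k\alpha_k=\frac{t_k+c_k\alpha_k}{k}\in\Big(0,\frac1k\Big].
\]
The deterministic and stochastic samplers in Corollaries 1 and 2 of \citet{lly2026}
correspond to $\zeta\equiv0$ and $\zeta(t)=\sqrt{t(1-t)}$.

Write $\nu_k$ for the law of $Z_k^h$, and identify measures with their densities. Set
$\mathcal X=\{X_1,\dots,X_n\}$ and
\[
L=\log(en),\qquad R^2=\tr\operatorname{Cov}(\rho_0),\qquad M_X=\max_i\|X_i\|,\qquad
\Delta_i=\min_{j\ne i}\|X_i-X_j\|.
\]
Repeated points are allowed. The constants $c,C>0$, and those hidden in $\lesssim$, are
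absolute unless they carry a subscript. In particular, they do not depend on $d$ or
$\zeta$.

\section{Optimal Generation and Discrete Sampling}

We first identify the law of the oracle Euler output, and then show that the error in
this identification cannot be improved.

\subsection{The Law of Euler-Discretized Oracle Generation}

Define the variance carried by the linear part of Eq.~\ref{eq:euler}, and the
corresponding mixtures, by
\[
v_K=1,\qquad v_{k-1}=r_k^2v_k+\sigma_k^2,\qquad
\mu_k=\frac1n\sum_{i=1}^n\N(\alpha_kX_i,v_kI_d).
\]
The numbers $v_k$ do not depend on the data, and $h/4\le v_0\le h$. Thus $\mu_0$ is a
kernel density estimator with bandwidth of order $\sqrt h$. The error is measured by
\[
\varepsilon_h:=hR\sqrt L+hL+\frac1n\sum_{i=1}^n\min\Big\{1,\frac{hL^2}{\Delta_i^2}\Big\}.
\]

\begin{theorem}\label{thm:main}
For every training set and every $K\ge1$, we have $\TV(\nu_k,\mu_k)\le C\varepsilon_h$
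for all $0\le k\le K$. In particular, $Z_0^h$ can be coupled with independent variables
$I\sim\operatorname{Unif}\{1,\dots,n\}$ and $G\sim\N(0,I_d)$ so that
\[
\PP\big(Z_0^h=X_I+\sqrt{v_0}\,G\big)\ge1-C\varepsilon_h .
\]
Moreover, on an enlarged probability space there are events
$\mathcal A_K\supseteq\dots\supseteq\mathcal A_0$ with
$\PP(\mathcal A_0)\ge1-C\varepsilon_h$ and
\begin{equation}\label{eq:dom}
\PP(\mathcal A_k,\ Z_k^h\in S)\le\mu_k(S)\qquad\text{for all $k$ and all Borel sets $S$}.
\end{equation}
\end{theorem}

Corollary 2 of \citet{lly2026} gives $Z_0^h=X_i+G_h+E_h$, where the index has unknown
law, $G_h\sim\N(0,\Sigma_h)$ is the propagated sampling noise, and $E_h$ may be as large
as $G_h$. In Theorem~\ref{thm:main} the index is uniform, the noise is independent of
it, and there is no remainder. The correct covariance is
$v_0I_d=\Sigma_h+(\prod_kr_k)^2I_d$, which is positive for the deterministic sampler
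too. Near-duplicate points cost at most a constant times their share of the training
set.

\begin{corollary}\label{cor:rate}
\emph{(i)} If $n\ge2$ points lie in the unit ball and have pairwise distances at least
$\Delta$, then $\TV(\nu_0,\mu_0)\lesssim h\log^2n/\Delta^2$.

\emph{(ii)} If $\zeta(t)\to\zeta_*$ as $t\downarrow0$, then
$v_0/h\to\Gamma(1+2\zeta_*)/\Gamma(\frac12+\zeta_*)^2$ as $h\to0$, where
$\Gamma(\cdot)$ is the gamma function. In particular, let $\zeta\equiv0$ or
$\zeta(t)=\sqrt{t(1-t)}$, and fix distinct training points. Then
$\pi h^{-1}\operatorname{dist}(Z_0^h,\mathcal X)^2$ converges in law to $\chi_d^2$.
\end{corollary}

Removing the trajectory assumptions matters, because the oracle sampler itself
violates them. Unrolling Eq.~\ref{eq:euler} writes $Z_k^h$ as a $\N(0,v_kI_d)$ vector
plus a vector of norm at most $M_X$. For $n\ge2$, the gap between the two smallest
values of $\|z-\alpha_kX_i\|^2$ is at most $4M_X\|z\|+M_X^2$. Corollaries 1 and 2 of
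\citet{lly2026} require this gap to be at least $t_k\log(1/h)$ for all $t_k$ up to a
fixed time. For fixed data, that event has probability tending to zero with $h$. Also,
$v_k>t_k$ for $1\le k<K$ (Lemma~\ref{lem:grid}), so $\nu_k$ has heavier tails than
$\rho_{t_k}$. The ratio $d\nu_k/d\rho_{t_k}$ in their concentrability assumption is
therefore unbounded. Eq.~\ref{eq:dom} is a substitute that always holds.

\subsection{Biased Selection and Optimality of the Rate}

The components of $\mu_0$ can be told apart once $K$ is a large multiple of
$\log n/\Delta^2$. The second logarithm in Corollary~\ref{cor:rate} is nevertheless
necessary.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $K,n\ge C$,
$0<\Delta\le c$, and $h\log^2n/\Delta^2\ge n^{-c}$. Then, in some dimension, the unit
ball contains a training set of at most $n$ points with pairwise distances at least
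$\Delta$, split into halves $\mathcal X_1,\mathcal X_2$ of equal size, such that for
every noise schedule $\zeta$
\[
\PP\big(\operatorname{dist}(Z_0^h,\mathcal X_1)<\operatorname{dist}(Z_0^h,\mathcal X_2)\big)
\ge\frac12+c\min\Big\{1,\frac{h\log^2n}{\Delta^2}\Big\}
\]
and $\TV(\nu_0,\mu_0)\ge c\min\{1,h\log^2n/\Delta^2\}$.
\end{theorem}

In this range, the worst-case error over such training sets is therefore
$\Theta(\min\{1,h\log^2n/\Delta^2\})$, for deterministic and stochastic generation
alike. The discrepancy is already visible in the identity of the copied point.

The proof uses two groups of points with different spreads. The excess variance of the
Euler iterates increases the total softmax weight of the more widely spread group. We
arrange for the sampler to choose a group at step $k\asymp\Delta^2/(h\log n)$, when the
log-odds are distorted by an amount of order $(\log n)/k$.

\section{Generation under Estimation Error}

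Now let $\widehat Z_k^h$ follow Eq.~\ref{eq:euler} with $b^*-\zeta s^*$ replaced by
$b^*-\zeta s^*+\epsilon_F$, where $\epsilon_F$ is an arbitrary measurable error field.
Write $\widehat\nu_0$ for the law of $\widehat Z_0^h$. We use the conventions $0/0=0$
and $x/0=\infty$ for $x>0$.

\begin{theorem}\label{thm:learned}
For every training set,
\[
\TV(\widehat\nu_0,\mu_0)\le C\varepsilon_h+
\Big(\sum_{k=1}^K\frac{h}{8\zeta_k}\,\E_{\mu_k}\|\epsilon_F(\cdot,t_k)\|^2\Big)^{1/2}.
\]
Moreover, for $\delta\in(0,1)$ and $\Gamma_k:=4(2^d/\delta^2)^{1/k}$,
\[
\TV(\widehat\nu_0,\mu_0)\le C\varepsilon_h+\delta+
\Big(\sum_{k=1}^K\frac{h\,\Gamma_k}{8\zeta_k}\,\E_{\rho_{t_k}}\|\epsilon_F(\cdot,t_k)\|^2\Big)^{1/2}.
\]
\end{theorem}

Theorem 6 of \citet{lly2026} bounds the distance to the training set in terms of the
unweighted error
$\mathcal L_{\rm sto}^h=h\sum_k\E_{\rho_{t_k}}\|\epsilon_F(\cdot,t_k)\|^2$, under
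assumptions on the learned trajectory. Theorem~\ref{thm:learned} uses a weighted error,
assumes nothing about that trajectory, and controls the whole output law. It is
informative only if the drift is exact at noiseless steps. For $\zeta(t)=\sqrt{t(1-t)}$
the only such step is the first, where the oracle drift is the known affine map
$z/2-\frac1n\sum_iX_i$.

The first bound is dimension-free, and $\mu_k$ is as easy to sample as $\rho_{t_k}$.
Training on such slightly noisier inputs resembles the input perturbation of
\citet{ning2023}. If the error is measured under $\rho_{t_k}$, an exponential
dependence on $d$ at the last step is unavoidable.

\begin{proposition}\label{prop:shell}
Let $K\ge2$ and $u\in\R^d$. There is an error field, vanishing except at $t_1$, such
that $\mathcal L_{\rm sto}^h\le h^{-1}\|u\|^2e^{-cd}$ and, when both samplers use the
same random inputs,
\[
\PP(\widehat Z_0^h=Z_0^h+u)\ge1-C\varepsilon_h-ne^{-cd}.
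\]
\end{proposition}

Thus, when $d\gg\log n$ and $\varepsilon_h$ is small, a training error that is
exponentially small in $d$ can displace almost all outputs by a prescribed vector.

\section{Conclusion and Future Work}

Uniform Euler sampling of the empirical interpolant is close in total variation to
kernel density estimation with an explicit bandwidth. For normalized separated data we
determined the worst-case error up to a constant. Several questions remain. Our results
concern the classical schedule with $0\le\zeta\le1/2$. The lower bound does not cover
errors below $n^{-c}$, and we do not know whether the term $hR\sqrt L$ is optimal for
data of large radius. Theorem~\ref{thm:learned} does not treat learned deterministic
samplers, for which an $L^2$ error alone does not control total variation
\citep{lwcc2024}.

\appendix
\section{Theoretical Proofs for the Main Text}

For nonnegative integrable functions, write $\D(f,f')=\int(f-f')_+$. This quantity
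satisfies the triangle inequality, does not increase when a Markov kernel is applied to
both arguments, and equals $\TV$ for probability densities. Let $\varphi_v$ be the
density of $\N(0,vI_d)$, let $\varphi_{k,i}=\varphi_{v_k}(\cdot-\alpha_kX_i)$, and let
$P_k$ be the transition of Eq.~\ref{eq:euler} acting on densities. The Shannon entropy
of a probability vector $w$ is $\Ent(w)$.

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with facts about the grid. For $k\ge1$ define
\[
p_k=\frac{v_k}{t_k},\qquad\lambda_k=\frac{\alpha_k}{\sqrt{v_k}},\qquad
\tau_k=\frac{q_k}{r_k\sqrt{v_k}},\qquad
\lambda_k^+=\lambda_k+\tau_k=\frac{\alpha_{k-1}}{r_k\sqrt{v_k}},
\]
where the last two definitions require $r_k>0$.

\begin{lemma}\label{lem:grid}
Write $v_k=t_k+he_k$.
\begin{enumerate}
\item[(i)] We have $e_K=0$ and $\frac1{4(k+1)}\le e_k\le1$ for $0\le k<K$. If
$1\le k\le K/2$, then $e_k\ge1/32$.
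\item[(ii)] We have $1\le p_k\le1+1/k$, and $0\le p_{k-1}-p_k\le2/k^2$ for $k\ge2$.
\item[(iii)] If $t_k\le1/2$, then $\lambda_k^2\ge1/(8t_k)$. Hence
$1/t_k\le2+8\lambda_k^2$ for all $k\ge1$.
\item[(iv)] For $k\ge4$, we have $\lambda_k\le\lambda_{k-1}\le\lambda_k^+\le\lambda_{k-3}$
and $\tau_k\le2ht_k^{-3/2}\lesssim\lambda_{k-1}-\lambda_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The recursion for $v_k$ becomes
\begin{equation}\label{eq:e}
e_{k-1}=r_k^2e_k+c_k^2/k .
\end{equation}
Since $c_k\in[1/2,1]$ and $r_k^2+c_k^2/k\le r_k+c_k/k=1$, the first claims in (i)
follow. For $k\le K/2$, the bound $r_j\ge1-1/j$ gives
$e_k\ge\sum_{j=k+1}^{2k}\frac1{4j}\big(\frac{k}{j-1}\big)^2\ge\frac1{32}$.

For (ii), note that $p_k=1+e_k/k$ and
\[
k(k-1)(p_{k-1}-p_k)=c_k^2+(1-2c_k+c_k^2/k)e_k .
\]
The right side is at least $(1-c_k)^2\ge0$ and at most $c_k^2+1-c_k\le1$. Part (iii)
follows from $v_k\le2t_k$.

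For (iv), Eq.~\ref{eq:e} gives $v_k-v_{k-1}\ge h/2$. As $v_k+\alpha_k\ge1$,
\[
\lambda_{k-1}-\lambda_k=\frac h{\sqrt{v_{k-1}}}+\alpha_k\big(v_{k-1}^{-1/2}-v_k^{-1/2}\big)
\ge\frac{h(v_k+\alpha_k/4)}{v_k^{3/2}}\ge\frac{h}{4(2t_k)^{3/2}} .
\]
The bound on $\tau_k$ uses $r_k\ge1/2$ and $q_k\le h/t_k$. Finally,
$v_{k-1}\ge r_k^2v_k=v_{k-1}-\sigma_k^2\ge(k-2)h\ge v_{k-3}$ gives the bounds on
$\lambda_k^+$.
\end{proof}

Next consider the observation $Y_u=\sqrt u\,X_I+G$. Let
$\Sigma=\operatorname{Cov}(X_I\mid Y_u)$ and $m(u)=\E\tr\Sigma$, and let $H(u)$ be the
conditional entropy of $I$ given $Y_u$. The function $m$ is continuous and
nonincreasing, with $m(0)=R^2$. The I-MMSE identity of \citet{gsv2005} says that the
mutual information between $X_I$ and $Y_u$ is $\frac12\int_0^um$. Hence
$H(u)=\log n-\frac12\int_0^um$. Its use to sum discretization errors follows
\citet{ab2026}.

\begin{lemma}\label{lem:info}
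For $u,x,\Lambda,U\ge0$:
\begin{enumerate}
\item[(i)] $m(u)-m(u+x)\ge\E\tr[x\Sigma^2(I_d+x\Sigma)^{-1}]$;
\item[(ii)] $\int_0^\Lambda(1+\lambda^3)m(\lambda^2)\,d\lambda\le2R\sqrt L+\int_0^{\Lambda^2}H$;
\item[(iii)] $\int_0^UH\lesssim\frac1n\sum_i\min\{UL,\,L^2/\Delta_i^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Observing $Y_{u+x}$ is statistically equivalent to observing $Y_u$ together with
$\sqrt xX_I+G'$, where $G'$ is independent standard Gaussian noise. Given $Y_u$, the
best affine estimator based on the second observation has mean squared error
$\tr[\Sigma(I_d+x\Sigma)^{-1}]$.

(ii) For every $y>0$,
\[
\int_0^\infty m(\lambda^2)\,d\lambda\le R^2y+\frac1y\int_0^\infty\lambda m(\lambda^2)\,d\lambda
\le R^2y+\frac Ly .
\]
Optimize in $y$. Also,
$\int_0^\Lambda\lambda^3m(\lambda^2)\,d\lambda=-\int_0^{\Lambda^2}uH'(u)\,du\le\int_0^{\Lambda^2}H$.

(iii) Given $I=i$, let $Q_j$ be the likelihood ratio of $j$ against $i$ at $Y_u$. Then
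$\E\sqrt{Q_j}=e^{-u\|X_i-X_j\|^2/8}$. By Jensen's inequality, the expected negative log
posterior of $i$ satisfies
\[
\E\log\sum_jQ_j\le2\log\sum_j\E\sqrt{Q_j}\le\min\{2L,\ 2ne^{-u\Delta_i^2/8}\}.
\]
Integrate in $u$, splitting at $8L/\Delta_i^2$, and average over $i$.
\end{proof}

We now introduce the comparison functions. Nonuniform priors are included because the
lower bound needs them. Call a probability vector $a$ \emph{admissible} if
$\frac1{2n}\le a_i\le\frac2n$ for all $i$. For $\alpha\ge0$, $v>0$, and $p\ge1$, put
\[
f_i=a_i\varphi_v(\cdot-\alpha X_i),\qquad g=g[\alpha,v,p]=\Big(\sum_if_i^p\Big)^{1/p},\qquad
\widetilde w_i=(f_i/g)^p .
\]
Let $\widetilde X$ and $\widetilde\Sigma$ be the mean and covariance of the training
points under $\widetilde w$. Let $\mu=\frac1n\sum_i\varphi_v(\cdot-\alpha X_i)$, with
posterior weights $w$ and posterior covariance $\Sigma$. Then
$\int\mu\tr\Sigma=m(\alpha^2/v)$ and $\int\mu\Ent(w)=H(\alpha^2/v)$. We have
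\begin{equation}\label{eq:basic}
n^{-(1-1/p)}\sum_if_i\le g\le\sum_if_i,\qquad g\widetilde w_i\le f_i\le2\mu w_i .
\end{equation}
A covariance is dominated by the second moment about any point, and
$\Ent(\widetilde w)\le\sum_i\widetilde w_i\log(1/w_i)$. Therefore
\begin{equation}\label{eq:compare}
g\widetilde\Sigma\preceq2\mu\Sigma,\qquad g\Ent(\widetilde w)\le2\mu\Ent(w).
\end{equation}

Let $g_k^a=g[\alpha_k,v_k,p_k]$. With the same parameters, let $P_k^a$ be the transition
$z\mapsto r_kz+q_k\widetilde X(z)+\sigma_k\xi_k$. For uniform $a$, the identity
$p_k/v_k=1/t_k$ gives $\widetilde w_i=\omega_i(\cdot,t_k)$, so $P_k^a=P_k$. In that case
we write $g_k$, and $g_k\le\mu_k$. For every $a$ we have $g_K^a=\varphi_1$.

The first step of the next proof cancels a trace term against a Jacobian. This device
comes from density-ratio analyses of deterministic samplers \citep{lwcc2024,liang2025};
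see also Appendix E.1 of \citet{query2026}. Here it is applied to $g$ instead of the
mixture.

\begin{lemma}\label{lem:step}
Let $a$ be admissible and $4\le k\le K$. Pointwise,
\begin{equation}\label{eq:pointwise}
P_k^ag_k^a\le\exp\Big(\frac{C\,[(1+M_X^2/t_k)^2+L]}{k^2}\Big)\,g_{k-1}^a .
\end{equation}
If also $k\ge\log n$, then, with $u_k=\lambda_k^2$ and $u_k^+=(\lambda_k^+)^2$,
\begin{equation}\label{eq:step}
\D(P_k^ag_k^a,g_{k-1}^a)\lesssim\tau_k^2m(u_k)+\tau_k\lambda_k\big[m(u_k)-m(u_k^+)\big]
+\frac1k\int_{u_k}^{u_k^+}m+\frac{H(u_{k-1})}{k^2}.
\end{equation}
\end{lemma}

\begin{proof}
We drop the subscript $k$ and pass from $g=g_k^a$ to $g_{k-1}^a$ in three steps.

\emph{Transport.} Let $T(z)=rz+q\widetilde X(z)$ and $g^+=g[\alpha_{k-1},r^2v,p]$, with
components $f_i^+$. Since $\nabla\widetilde X=(p\alpha/v)\widetilde\Sigma$,
\[
\nabla T=r(I_d+p\tau\lambda\widetilde\Sigma)\succeq rI_d .
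\]
Thus $T$ is smooth and strongly monotone, and hence a diffeomorphism of $\R^d$.

The Gibbs variational formula says that $\log g$ is the maximum of
$\sum_iw_i'\log f_i+\Ent(w')/p$ over probability vectors $w'$, attained at
$\widetilde w$. Use $\widetilde w(z)$ as a competitor in the formula for $g^+(T(z))$.
With $y=z/\sqrt v$ we have $T(z)/(r\sqrt v)=y+\tau\widetilde X$, and so
\begin{align*}
\log\frac{r^dg^+(T(z))}{g(z)}
&\ge\sum_i\widetilde w_i\log\frac{r^df_i^+(T(z))}{f_i(z)}\\
&=-\frac12\sum_i\widetilde w_i\Big(\|y-\lambda X_i+\tau(\widetilde X-X_i)\|^2-\|y-\lambda X_i\|^2\Big)
=-\Big(\tau\lambda+\frac{\tau^2}2\Big)\tr\widetilde\Sigma .
\end{align*}
Put $\psi(x)=x-\log(1+x)$. Since $p\ge1$, it follows that
\[
g^+(T(z))\det\nabla T(z)\ge g(z)e^{-\Phi(z)},\qquad
\Phi=\frac{\tau^2}{2}\tr\widetilde\Sigma+\tr\psi(\tau\lambda\widetilde\Sigma)\ge0 .
\]
Consequently, the pushforward satisfies $T_\#g\le e^{\sup\Phi}g^+$ and
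$\D(T_\#g,g^+)\le\int g\Phi$. We have $\psi(x)\le x^2/2$, $\tr\widetilde\Sigma\le M_X^2$,
$\tau^2\le4/(k^2t_k)$, and $\lambda^2\le1/t_k$. Hence
$\sup\Phi\lesssim(1+M_X^2/t_k)^2/k^2$.

If $k\ge\log n$, Eq.~\ref{eq:basic} shows that $\kappa=2\mu/g$ lies in $[1,4e]$. On
$(0,\infty)$ the function $\psi$ increases and $\psi(x)/x^2$ decreases. By
Eq.~\ref{eq:compare} and monotonicity of eigenvalues,
\[
g\tr\psi(\tau\lambda\widetilde\Sigma)\le g\kappa^2\tr\psi(\tau\lambda\Sigma)
\le8e\,\mu\tr\psi(\tau\lambda\Sigma).
\]
Now use $\psi(x)\le x^2/(1+x)$ and Lemma~\ref{lem:info}(i) with
$x=\tau\lambda\le u_k^+-u_k$. This gives
\[
\int g\Phi\le\tau^2m(u_k)+8e\,\tau\lambda\,[m(u_k)-m(u_k^+)].
\]

\emph{Noise.} For $s\in[r^2v,v_{k-1}]$ let $F_s=g[\alpha_{k-1},s,p]$. Each component
solves the heat equation in $s$. Differentiating $p^{-1}\log\sum_if_i^p$ gives
\[
\partial_sF_s-\tfrac12\nabla\cdot\nabla F_s=-V_sF_s,\qquad
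V_s=\frac{(p-1)\alpha_{k-1}^2}{2s^2}\tr\widetilde\Sigma\ge0,
\]
where $\widetilde\Sigma$ now has parameters $(\alpha_{k-1},s,p)$. The function $F_s$ and
its derivatives have Gaussian decay, so
\[
\partial_s\big(F_s*\varphi_{v_{k-1}-s}\big)=-(V_sF_s)*\varphi_{v_{k-1}-s}.
\]
Integrating in $s$, using Eq.~\ref{eq:compare}, and substituting $u=\alpha_{k-1}^2/s$,
we obtain
\[
\D(g^+*\varphi_{\sigma^2},F_{v_{k-1}})=\int_{r^2v}^{v_{k-1}}\!\!\int V_sF_s\,dz\,ds
\le\frac1k\int_{u_{k-1}}^{u_k^+}m .
\]
The same differential identity and Gr\"onwall's inequality give
$g^+*\varphi_{\sigma^2}\le\exp(\int\sup V_s\,ds)\,F_{v_{k-1}}$. The interval has length
at most $h$ and $s\ge t_k/4$ on it, so the exponent is at most $CM_X^2/(k^2t_k)$. If
$\sigma=0$, this step is empty.

\emph{Temperature.} Finally increase $p$ from $p_k$ to $p_{k-1}$. We have
$\partial_pg=-g\Ent(\widetilde w)/p^2$. By Lemma~\ref{lem:grid}(ii) and
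Eq.~\ref{eq:compare},
\[
\D(F_{v_{k-1}},g_{k-1}^a)\le4H(u_{k-1})/k^2,\qquad F_{v_{k-1}}\le e^{2L/k^2}g_{k-1}^a .
\]
Since $P_k^ag=(T_\#g)*\varphi_{\sigma^2}$, the three steps prove both claims.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\max\{4,\log n\}\le k_0<K$, and let $a^{(k)}$ be admissible priors. Then
\[
\sum_{k>k_0}\D\big(P_k^{a^{(k)}}g_k^{a^{(k)}},g_{k-1}^{a^{(k)}}\big)
\lesssim h^2R^2+hR\sqrt L+hL+h\int_0^{2/t_{k_0}}H .
\]
\end{lemma}

\begin{proof}
Put $\Lambda^2=2/t_{k_0}$ and
$\mathcal I=\int_0^\Lambda(1+\lambda^3)m(\lambda^2)\,d\lambda$. By Lemma~\ref{lem:grid},
the intervals $[\lambda_k,\lambda_k^+)$ with $k>k_0$ lie in
$[0,\lambda_{k_0-2}]\subseteq[0,\Lambda]$ and cover each point at most three times. We
sum the four terms of Eq.~\ref{eq:step} separately.

The first term is at most $4h^2R^2$ for $k=K$. For $k<K$, both
$\tau_k\lesssim\lambda_k-\lambda_{k+1}$ and $\tau_k\lesssim h(1+\lambda_{k+1}^3)$ hold.
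Hence
$\tau_k^2m(u_k)\lesssim h\int_{\lambda_{k+1}}^{\lambda_k}(1+\lambda^3)m(\lambda^2)\,d\lambda$,
and these terms sum to $O(h\mathcal I)$.

For the second term, $\tau_k\lambda_k\lesssim h(\lambda_k+\lambda_k^4)$. Integration by
parts bounds its sum by
\[
Ch\int_0^\Lambda(\lambda+\lambda^4)\,d\big[-m(\lambda^2)\big]
\le Ch\int_0^\Lambda(1+4\lambda^3)m(\lambda^2)\,d\lambda\lesssim h\mathcal I .
\]

For the third term, $1/k\lesssim h(1+\lambda_k^2)$ and $du=2\lambda\,d\lambda$, so its
sum is $O(h\mathcal I)$.

In the fourth term, the indices with $t_k>1/2$ contribute at most $4hL$. For the others,
$u_{k-1}-u_k\ge2\lambda_k(\lambda_{k-1}-\lambda_k)\gtrsim1/(hk^2)$. Since $H$ is
nonincreasing, they contribute $O(h\int_0^{\Lambda^2}H)$. Lemma~\ref{lem:info}(ii)
completes the proof.
\end{proof}

The last few steps are treated one component at a time.

\begin{lemma}\label{lem:late}
If $0<t_k\le1/2$, then
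$\TV(P_k\varphi_{k,i},\varphi_{k-1,i})\lesssim n\exp(-\Delta_i^2/(256t_k))$.
\end{lemma}

\begin{proof}
Let $Z=\alpha_kX_i+\sqrt{v_k}G$, $E=\bar X(Z,t_k)-X_i$, and
$x_j=\|X_j-X_i\|/\sqrt{t_k}$. We have
$\omega_j\le\min\{1,\varphi_{k,j}/\varphi_{k,i}\}^{p_k}\le(\varphi_{k,j}/\varphi_{k,i})^{1/4}$.
Thus
\[
\E\,\omega_j(Z,t_k)^2\le e^{-\lambda_k^2\|X_j-X_i\|^2/8}\le e^{-x_j^2/64}.
\]
Expand $E=\sum_{j\ne i}\omega_j(X_j-X_i)$. Convexity and Cauchy--Schwarz give
\begin{equation}\label{eq:late}
\frac{\E\|E\|+\E|\langle G,E\rangle|}{\sqrt{t_k}}+\frac{\E\|E\|^2}{t_k}
\le\sum_{j\ne i}(2x_j+x_j^2)e^{-x_j^2/128}\lesssim ne^{-\Delta_i^2/(256t_k)} .
\end{equation}

Suppose that $\zeta_k\ge1/4$. The vector $r_kZ+q_kX_i+\sigma_k\xi_k$ has density
$\varphi_{k-1,i}$. Conditioning on $Z$ bounds the total variation by
$q_k\E\|E\|/\sigma_k\le\sqrt{2/t_k}\,\E\|E\|$.

Suppose that $\zeta_k<1/4$. Then $r_k\ge1/4$ and $\tau_k\le4/\sqrt{t_k}$. As before,
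$T(z)=r_kz+q_k\bar X(z,t_k)$ is a diffeomorphism with $\det\nabla T\ge r_k^d$. If
$\varphi^+$ is the density of $\N(\alpha_{k-1}X_i,r_k^2v_kI_d)$, then
\[
\frac{\varphi^+(T(Z))\det\nabla T(Z)}{\varphi_{k,i}(Z)}
\ge\exp\big(-\tau_k\langle G,E\rangle-\tfrac12\tau_k^2\|E\|^2\big).
\]
So $\TV(T_\#\varphi_{k,i},\varphi^+)\le\tau_k\E|\langle G,E\rangle|+\frac12\tau_k^2\E\|E\|^2$,
and adding the noise does not increase this distance. In both cases Eq.~\ref{eq:late}
gives the claim.
\end{proof}

The final lemma turns one-step bounds into events. Truncating a chain against reference
densities in this way is close to the auxiliary processes of \citet{liyan2025}.

\begin{lemma}\label{lem:kill}
Consider a Markov chain indexed by $k=K,\dots,j$ whose transitions $Q_k$ preserve
absolute continuity. Let $b_K,\dots,b_j\ge0$ be integrable, with $b_K$ the initial
density. One can discard trajectories at random, with probabilities depending only on
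the current step and position, so that the surviving subdensity at step $k$ is at most
$b_k$. The total discarded mass is at most $\sum_{k>j}\D(Q_kb_k,b_{k-1})$.
\end{lemma}

\begin{proof}
Set $\bar\nu_K=b_K$ and $\bar\nu_{k-1}=\min\{Q_k\bar\nu_k,b_{k-1}\}$. Retain a surviving
trajectory that arrives at $z$ at step $k-1$ with probability
$\bar\nu_{k-1}(z)/(Q_k\bar\nu_k)(z)$, read as $1$ if the denominator vanishes. The
surviving subdensities are the $\bar\nu_k$. The mass lost at this step is
$\D(Q_k\bar\nu_k,b_{k-1})\le\D(Q_kb_k,b_{k-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\varepsilon_h\le1/10$, since otherwise empty events suffice. Put
$k_0=\lceil L\rceil+3\le5L$, so that $t_{k_0}\le1/2$. Let $y_i=hL^2/\Delta_i^2$, and
call $i$ \emph{good} if $y_i\le1/5120$. Each $P_k$ either adds Gaussian noise or is a
diffeomorphism, so it preserves absolute continuity. Apply Lemma~\ref{lem:kill} with
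\[
b_k=g_k\quad(k\ge k_0),\qquad b_k=\frac1n\sum_{i\text{ good}}\varphi_{k,i}\quad(k<k_0).
\]
Since $b_k\le\mu_k$, the survival events $\mathcal A_k$ satisfy Eq.~\ref{eq:dom}.

By Lemmas~\ref{lem:sum} and~\ref{lem:info}(iii), and because $hR\le1$ and $k_0\ge L$,
the steps $k>k_0$ lose mass $O(\varepsilon_h)$. At step $k_0$ we use
$b_{k_0}\le\mu_{k_0}$. The indices that are not good cost at most their proportion, which
is $O(\varepsilon_h)$. By Lemma~\ref{lem:late}, the total cost of a good index over the
steps $k\le k_0$ is at most $C/n$ times
\[
Ln\exp\Big(-\frac{L}{1280y_i}\Big)\le\exp\Big(2L-\frac L{1280y_i}\Big)
\le\exp\Big(-\frac1{2560y_i}\Big)\lesssim y_i .
\]
Thus $\PP(\mathcal A_0)\ge1-C\varepsilon_h$. Eq.~\ref{eq:dom} now gives
$\nu_k(S)\le\mu_k(S)+C\varepsilon_h$ for all $S$. For the coupling, take a maximal
coupling of $\nu_0$ and $\mu_0$, and draw $(I,G)$ from its conditional law given
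$X_I+\sqrt{v_0}G$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Part (i) follows from $R\le1$, $\Delta\le2$, and $L\lesssim\log n$.

For (ii), Eq.~\ref{eq:e} gives $v_0/h=\sum_{k=1}^K(c_k^2/k)\prod_{j<k}r_j^2$. Since
$r_j^2\le e^{-1/j}$, the $k$th term is at most $1/k^2$. Put $c_*=\frac12+\zeta_*$, and
let $(x)_j$ denote the rising factorial. Dominated convergence and Gauss's summation
formula yield
\[
\frac{v_0}h\longrightarrow c_*^2\sum_{j\ge0}\frac{(1-c_*)_j^2}{(2)_j\,j!}
=c_*^2\,\frac{\Gamma(2)\Gamma(2c_*)}{\Gamma(1+c_*)^2}=\frac{\Gamma(2c_*)}{\Gamma(c_*)^2}.
\]
This equals $1/\pi$ when $\zeta_*=0$. For fixed distinct points, $\varepsilon_h\to0$, and
$\operatorname{dist}(X_I+\sqrt{v_0}G,\mathcal X)=\sqrt{v_0}\|G\|$ with probability tending
to one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We choose a large absolute integer $J\ge64000$ in Step 1 and a small
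$\varepsilon_*=\varepsilon_*(J)\le1$ in Step 3. Let $M$ be an integer that is large in
terms of $J$, and let $k_1$ be an integer with $(\log M)/\varepsilon_*\le k_1\le M$. Put
\begin{gather*}
N=M^J,\qquad k_2=Jk_1,\qquad k_3=4000k_2,\qquad\theta=hk_2,\qquad
\varepsilon=\frac{\log M}{k_1}=\frac{\log N}{k_2},\\
A^2=2000\,\theta\log M,\qquad B^2=\frac{\theta\log N}{32},\qquad B_1=\sqrt2B,\qquad B_2=B .
\end{gather*}
Assume that $A^2\le1/J$; Step 5 arranges this. Then $A\le B$, $3B^2\le1$,
$t_{k_3}\le1/10$, and $1/M\le\varepsilon\le\varepsilon_*$.

Let $\mathbf e_{s,i}$ and $\mathbf e'_{s,j}$ be the coordinate vectors of $\R^{2M}$ and
$\R^{2N}$. The training points are
\[
X_{s,i,j}=(A\mathbf e_{s,i},\,B_s\mathbf e'_{s,j}),\qquad s\in\{1,2\},\quad i\le M,\quad j\le N,
\]
and $\mathcal X_s$ consists of those with first index $s$. These $2MN$ points lie in the
unit ball and have minimum distance $\sqrt2A$.

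For $z=(x,y)\in\R^{2M}\times\R^{2N}$, define $U(z)=U(x)=\max_ix_{1,i}/A$. If $k\le k_2$,
then $\alpha_k\ge0.9$ and $v_k\le2\theta$. Under a component of $\mu_k$, some
$x$-coordinate of the noise exceeds $A/10$ in absolute value with probability at most
$4Me^{-A^2/(400\theta)}=4M^{-4}$. Hence, with probability at least $1-4M^{-4}$,
\begin{equation}\label{eq:label}
U\ge0.8\ \text{ if the component has $s=1$},\qquad U\le0.1\ \text{ if it has $s=2$}.
\end{equation}

\emph{Step 1: a reduced chain is biased.} For $k\ge k_2$ define
\[
\ell_k=\frac{\alpha_k^2B^2}{2t_k}\Big(1-\frac1{p_k}\Big),\qquad\pi_k=\frac1{1+e^{-\ell_k}} .
\]
By Lemma~\ref{lem:grid}, $\ell_K=0$, $\ell_{k-1}\ge\ell_k$, and
$\ell_{k_2}\le\varepsilon/64$. Moreover, $1-1/p_{k_3}\ge1/(64k_3)$. Hence
$\pi_{k_3}-\frac12\ge4c'\varepsilon$ for an absolute constant $c'>0$ that does not depend
on $J$.

On the $2M$ points $A\mathbf e_{s,i}\in\R^{2M}$, let the prior $a^{(k)}$ give mass
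$\pi_k/M$ to each point with $s=1$ and $(1-\pi_k)/M$ to each point with $s=2$. These
priors are admissible. Let $x_k^\circ$ be the chain with transitions $P_k^{a^{(k)}}$ and
standard Gaussian initial law. Apply Lemma~\ref{lem:kill} with $b_k=g_k^{a^{(k)}}$ for
$k\ge k_2$. By the triangle inequality, the discarded mass is at most the sum in
Lemma~\ref{lem:sum} plus the cost of changing priors. For this reduced training set,
$R\le1$ and $H\le\log(2M)$. Since $h\le1/k_2$, the sum in Lemma~\ref{lem:sum} is at most
$C(\log M)/k_2=C\varepsilon/J$.

To bound the cost of changing priors at step $k-1$, let $\mu^{(1)}$ and $\mu^{(2)}$ be
the uniform Gaussian mixtures over the two groups at that step. Regard $g$ as a function
of the group mass $\pi\in[1/4,3/4]$. Then
\[
\partial_\pi g=\sum_ig\widetilde w_i\,\partial_\pi\log a_i,\qquad
\mu^{(1)}-\mu^{(2)}=\sum_if_i\,\partial_\pi\log a_i,\qquad|\partial_\pi\log a_i|\le4,
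\]
where the sums run over all $2M$ points. By Eq.~\ref{eq:basic}, the two functions differ
by at most $4(\sum_if_i-g)$, whose integral is at most $4\log(2M)/k_2$. Thus
\[
\D\big(g_{k-1}^{a^{(k)}},g_{k-1}^{a^{(k-1)}}\big)
\le(\pi_{k-1}-\pi_k)\big[\TV(\mu^{(1)},\mu^{(2)})+C\varepsilon/J\big].
\]
If $k-1\ge k_3$, then $\lambda_{k-1}^2A^2\le\frac12\log M$. By orthogonality,
\[
\chi^2(\mu^{(s)}\,\|\,\varphi_{v_{k-1}})=\frac{e^{\lambda_{k-1}^2A^2}-1}{M}\le M^{-1/2},
\]
so $\TV(\mu^{(1)},\mu^{(2)})\le M^{-1/4}\le1/2$. At the remaining steps we bound this
distance by $1$. The total discarded mass is therefore at most
\[
C\varepsilon/J+\tfrac12(\pi_{k_3}-\tfrac12)+(\pi_{k_2}-\pi_{k_3}).
\]
By Eqs.~\ref{eq:basic} and~\ref{eq:label}, the surviving mass in $\{U<0.8\}$ at step $k_2$
is at most $1-\pi_{k_2}+4M^{-4}$. Subtracting both quantities from one gives
\begin{equation}\label{eq:reduced}
\PP\big(U(x_{k_2}^\circ)\ge0.8\big)
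\ge\tfrac12+\tfrac12(\pi_{k_3}-\tfrac12)-C\varepsilon/J-4M^{-4}
\ge\tfrac12+c'\varepsilon-4M^{-4},
\end{equation}
once $J$ is large enough. We fix such a $J$.

\emph{Step 2: the Euler sampler follows the reduced chain.} Let
$y_{k-1}^\circ=r_ky_k^\circ+\sigma_k\xi_k^{(y)}$, where $\xi_k^{(y)}$ is the $y$-part of
$\xi_k$. Run $Z_k^\circ=(x_k^\circ,y_k^\circ)$ with the same initial point and noise as
$Z_k^h$. Then $y_k^\circ\sim\N(0,v_kI_{2N})$. Fix $k>k_2$ and set
\[
W_{s,j}=\exp\Big(\frac{\alpha_kB_s(y_k^\circ)_{s,j}}{t_k}-\frac{\alpha_k^2B_s^2v_k}{2t_k^2}\Big),
\qquad\overline W_s=\frac1N\sum_jW_{s,j}.
\]
The $W_{s,j}$ are independent, with mean one and second moment at most
$e^{4B^2/\theta}=N^{1/8}$. Hence $\operatorname{Var}\overline W_s\le N^{-7/8}$. This is
the high-temperature regime of the random energy model, whose role in memorization was
described by \citet{biroli2024}.

The oracle weights at $Z_k^\circ$ satisfy
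\[
\omega_{s,i,j}\propto\exp\Big(\frac{\alpha_kA(x_k^\circ)_{s,i}}{t_k}\Big)
\exp\Big(\frac{\alpha_k^2B_s^2(p_k-1)}{2t_k}\Big)W_{s,j}.
\]
The ratio of the middle factors for $s=1$ and $s=2$ is $e^{p_k\ell_k}$. Therefore, with
$\widetilde w$ the weights of the reduced chain,
\[
\omega_{s,i,j}=\frac{\widetilde w_{s,i}W_{s,j}}{N\sum_{s',i'}\widetilde w_{s',i'}\overline W_{s'}} .
\]
Outside an event of probability at most $8N^{-7/8}$, both $\overline W_s$ are at least
$1/2$. In that case the $x$-part of $\bar X(Z_k^\circ,t_k)$ is within
$2A|\overline W_1-\overline W_2|$ of $\widetilde X(x_k^\circ)$, and the $y$-part has norm
at most $2B_1(\sum_{s,j}W_{s,j}^2)^{1/2}/N$. All these vectors always have norm $O(B)$.
Consequently,
\[
\E\big\|\bar X(Z_k^\circ,t_k)-(\widetilde X(x_k^\circ),0)\big\|\lesssim BN^{-7/16}.
\]
The map $z\mapsto r_kz+q_k\bar X(z,t_k)$ has Lipschitz constant at most
$r_k+3B^2/(kt_k)\le r_k\exp(6B^2/(hk^2))$. The product of these exponentials over $k>k_2$
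is at most $e^{6B^2/\theta}=N^{3/16}$. Since $q_k\le2(1-r_k)$, telescoping gives
$\sum_{k>k_2}q_k\prod_{k_2<j<k}r_j\le2$. Thus
$\E\|Z_{k_2}^h-Z_{k_2}^\circ\|\lesssim BN^{-1/4}$. The function $U$ is $1/A$-Lipschitz and
$B/A\le\sqrt J$. Markov's inequality and Eq.~\ref{eq:reduced} now give
\[
\PP\big(U(Z_{k_2}^h)\ge0.5\big)\ge\tfrac12+c'\varepsilon-C_JM^{-4}.
\]

\emph{Step 3: the choice persists until step $k_1$.} For the full training set and
$k\ge k_1$, both $M_X^2/t_k$ and $L$ are at most $C_J\log M$. Iterating
Eq.~\ref{eq:pointwise} yields
\begin{equation}\label{eq:crude}
\nu_k\le\exp(C_J\varepsilon\log M)\,g_k\le M\mu_k\qquad(k\ge k_1),
\end{equation}
provided that $\varepsilon_*$ is small enough. By Eq.~\ref{eq:label}, we get
$\PP(0.1<U(Z_k^h)<0.8)\le4M^{-3}$ for $k_1\le k\le k_2$.

Suppose that $U(Z_k^h)\ge0.8$, and consider a coordinate attaining the maximum. We have
$r_k\ge1/2$, and $\bar X$ has nonnegative coordinates. So $U(Z_{k-1}^h)\le0.1$ requires
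the new noise in that coordinate to be at most $-0.3A$. This has conditional probability
at most $e^{-0.09A^2/(2h)}\le M^{-90}$. A union bound over at most $JM$ steps gives
\[
\PP\big(U(Z_{k_1}^h)\ge0.8\big)\ge\tfrac12+c'\varepsilon-C_JM^{-2}.
\]

\emph{Step 4: the last steps.} Let $\mathcal V$ be the set of points strictly closer to
$\mathcal X_1$ than to $\mathcal X_2$. Note that $A^2/t_{k_1}=2000\log N$ and
$v_0\le h\le t_{k_1}$. For a training point $X$, a sample from $\N(X,v_0I_d)$ has $X$ as
its unique nearest training point except with probability at most
$2MNe^{-A^2/(4h)}\le M^{-4}$. In particular, $\mu_0(\mathcal V)\le\frac12+M^{-4}$.

Start the sampler at step $k_1$ from the component of $\mu_{k_1}$ belonging to $X$. If
$X\in\mathcal X_2$, then $U\ge0.8$ at that step has probability at most $4M^{-4}$. If
$X\in\mathcal X_1$, Lemma~\ref{lem:late} shows that the output law is within
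$Ck_1MN\cdot N^{-15}\lesssim M^{-4}$ of $\N(X,v_0I_d)$. In both cases, the event
$\{U(Z_{k_1}^h)\ge0.8,\ Z_0^h\notin\mathcal V\}$ has probability $O(M^{-4})$. By
Eq.~\ref{eq:crude}, its probability for the actual sampler is $O(M^{-3})$. Since
$\varepsilon\ge1/M$ and $M$ is large,
\[
\nu_0(\mathcal V)\ge\tfrac12+c'\varepsilon-C_JM^{-2}
\ge\max\{\tfrac12,\mu_0(\mathcal V)\}+\tfrac12c'\varepsilon .
\]

\emph{Step 5: choice of parameters.} Now $J$ and $\varepsilon_*$ are absolute constants.
Let $n$ and $\Delta$ be as in the theorem, with $\Delta\le\Delta_*:=J^{-1/2}$, and put
$\varrho=h\log^2n/\Delta^2$. Suppose first that $n^{-1/(2J+2)}\le\varrho\le\varrho_*$ for
a small absolute constant $\varrho_*$. Take
\[
M=\lfloor(n/2)^{1/(J+1)}\rfloor,\qquad k_1=\Big\lceil\frac{\Delta^2}{4000Jh\log M}\Big\rceil .
\]
Then $2MN\le n$. For large $n$, the number inside the ceiling is of order
$(\log n)/\varrho$ and exceeds one. Hence $\Delta^2\le2A^2\le2\Delta^2$, so the points are
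$\Delta$-separated and $A^2\le1/J$. Also $k_1\le M$ and $\varepsilon\asymp\varrho$, so
$\varepsilon\le\varepsilon_*$ if $\varrho_*$ is small. Steps 1--4 prove the theorem in this
case.

If $\varrho>\varrho_*$, let $n'$ be the largest integer at most $n$ with
$h\log^2n'/\Delta_*^2\le\varrho_*$. It is large when $K$ and $n$ are large. If $n'=n$,
choose $\Delta'\in(\Delta,\Delta_*]$ with $h\log^2n/\Delta'^2=\varrho_*$. Otherwise take
$\Delta'=\Delta_*$; maximality of $n'$ then gives $h\log^2n'/\Delta'^2\ge\varrho_*/2$. The
first case applied to $(n',\Delta')$ gives a bias bounded below by an absolute constant.
The training set never depends on $\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learned}}

The argument combines Eq.~\ref{eq:dom} with the usual path-space entropy bound
\citep{chen2023}, stopped on a bad event as in \citet{llt2022}.

\begin{proof}
Let $\PP$ be the joint law of the oracle trajectory and its survival indicators from the
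proof of Theorem~\ref{thm:main}. Define a second law $\mathbb Q$ with the same initial
law and the same retention probabilities. Under $\mathbb Q$, a trajectory uses the learned
drift while it survives and the oracle drift afterwards. The chain rule for relative
entropy and Eq.~\ref{eq:dom} give
\[
\operatorname{KL}(\PP\,\|\,\mathbb Q)
=\sum_{k=1}^K\frac{h^2}{2\sigma_k^2}\,\E_\PP\big[\mathbf 1_{\mathcal A_k}\|\epsilon_F(Z_k^h,t_k)\|^2\big]
\le\sum_{k=1}^K\frac{h}{4\zeta_k}\,\E_{\mu_k}\|\epsilon_F(\cdot,t_k)\|^2 .
\]
On $\mathcal A_0$, the second chain coincides with the learned sampler driven by the same
noise. By Pinsker's inequality, every Borel set $S$ satisfies
\[
\widehat\nu_0(S)\ge\mathbb Q(\mathcal A_0,\ Z_0^h\in S)
\ge\PP(\mathcal A_0)-\mu_0(S^c)-\sqrt{\operatorname{KL}(\PP\,\|\,\mathbb Q)/2}.
\]
This proves the first bound.

For the second bound, let $s=k/2$, so that $s(p_k-1)\le1/2$. Joint convexity of
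$(x,y)\mapsto x^{1+s}y^{-s}$ and a Gaussian integral give
\[
\int\mu_k^{1+s}\rho_{t_k}^{-s}\le\int\varphi_{v_k}^{1+s}\varphi_{t_k}^{-s}
=\big[p_k^{s}\,(1-s(p_k-1))\big]^{-d/2}\le2^{d/2}.
\]
Hence $\mu_k(\mu_k>\Gamma_k\rho_{t_k})\le2^{d/2}\Gamma_k^{-k/2}=\delta2^{-k}$. Discard, in
addition, every trajectory that lies in this set at some step $k\ge1$. The extra
discarded mass is at most $\delta$, and the surviving subdensity at step $k\ge1$ is at
most $\Gamma_k\rho_{t_k}$. Repeating the argument proves the second bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shell}}

\begin{proof}
Let $S=\{z:\min_i\|z-\alpha_1X_i\|^2>\frac{17}{16}hd\}$. Set
$\epsilon_F(z,t_1)=-h^{-1}u\,\mathbf 1_S(z)$, and let $\epsilon_F=0$ at the other grid
times. Then $\rho_{t_1}(S)\le\PP(\chi_d^2>\frac{17}{16}d)\le e^{-cd}$, which gives the
bound on $\mathcal L_{\rm sto}^h$.

By Lemma~\ref{lem:grid}, $v_1\ge9h/8$. Among balls of a given radius, an isotropic
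Gaussian gives the most mass to the one centered at its mean. Hence
$\mu_1(S^c)\le n\,\PP(\chi_d^2\le\frac{17}{18}d)\le ne^{-cd}$. By Theorem~\ref{thm:main},
$Z_1^h\in S$ with probability at least $1-C\varepsilon_h-ne^{-cd}$. On this event,
$\widehat Z_0^h=Z_0^h+u$.
\end{proof}

\end{document}
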